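\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Relation between Regularized and Stochastic Markov Decision Process Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Mai and Jaillet: regularized Markov decision processes (MDPs) are equivalent to distributional stochastic MDPs, and with at least three actions both are strictly more general than stochastic MDPs. We describe a decision rule by its action probabilities and the mean noise that it collects. One direction of the equivalence then amounts to taking a convex hull, and the other to a single application of concavity. Strictness follows by comparing four reward vectors. The proof needs no minimax or duality theorem and no derivatives, and the noise that it constructs has a density and bounded support.
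\end{abstract}

\section{Introduction}

Randomized behavior enters Markov decision processes (MDPs) \cite{Puterman} in two common ways. In reinforcement learning, a concave function of the policy, such as its entropy, is added to the reward \cite{Geist}. In econometrics, the agent sees a random perturbation of the rewards before acting \cite{Rust}. Mai and Jaillet \cite{MJ} connected the two by letting the agent also select the distribution of the perturbation from an ambiguity set. Their main result \cite[Theorem 2]{MJ} says that this framework is equivalent to the regularized one, and that a fixed distribution is not enough once there are three actions.

Their proof develops dynamic programming for the new framework and cites its regularized counterpart from \cite{Geist}. It then takes both the one-step equivalence and the one-step separation from Feng, Li and Wang \cite{FLW}. That work passes through a third class of models, defined by axioms on a convex welfare function. It obtains the regularizer from a minimax theorem and the noise from subgradients, and it matches choice probabilities under differentiability and essential strict convexity \cite[Theorems 1 and 2]{FLWa}. The noise so constructed takes the value $-\infty$, and a further theorem is needed for finite means \cite[Theorem 3]{FLWa}.

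In this paper we compare the frameworks directly. After one dynamic programming argument that serves all of them, three steps remain.
\begin{itemize}
\item[(i)] Given an ambiguity set, we plot the mean noise collected by each decision rule against its action probabilities. The upper boundary of the closed convex hull is the regularizer.
\item[(ii)] Given a regularizer $\phi$, we write down one noise distribution for each probability vector. Concavity shows that the best rule with action probabilities $p$ collects exactly $\phi(p)$. No reward vector or conjugate function appears in this step.
\item[(iii)] Under the regularizer $\min\{p_1,p_2\}$, raising two rewards together can help although raising either one alone does not. A fixed noise distribution cannot produce this effect.
\end{itemize}

The closest earlier work is \cite{FLW,FLWa}, and we take two ideas from it. One is to draw a favored action at random and penalize all the others, by an infinite or a large finite amount. The other is that a fixed noise distribution makes actions substitutes. Describing a rule by its choice probabilities and expected noise goes back to \cite{HM,AM}. For a single distribution, the existence of a regularizer is shown in \cite{HS}, and its interpretation as the best expected noise appears in \cite{GS,CGS}. Separable regularizers arise from ambiguity sets with prescribed marginals \cite{NST,LKT}. Other obstructions to a fixed distribution, which need at least four actions, are given in \cite{HS,JST}. Our contribution is the direct argument, in particular the estimate in (ii) and the example in (iii).

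Section \ref{sec:prelim} recalls the frameworks and Section \ref{sec:menus} puts them in a common form. Section \ref{sec:relation} states the three steps and the theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} contains the entire proof. Appendix \ref{app:discussion} discusses variants and is not used in it. We write $\Delta$ for the probability simplex in $\bbR^{\cA}$ and $e_a$ for its vertices.

\section{Preliminaries}\label{sec:prelim}

Fix finite sets $\cS$ of states and $\cA$ of actions, transition probabilities $q(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. Rewards are denoted by $r(a|s)$. A \emph{strategy} makes one of the choices described below for each time and state. It is \emph{stationary} if the choices do not depend on time. Its \emph{return} is $J(s)=\sum_{t\ge0}\gamma^t\,\bbE[R_t\mid s_0=s]$, where $R_t$ is the payoff at time $t$. The \emph{value function} is the supremum of the returns.

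\medskip\noindent\textbf{Regularized MDPs (R-MDP).}
Each state has a \emph{regularizer}, that is, a concave function $\phi_s:\Delta\to\bbR$. Such a function is bounded. The agent chooses $p\in\Delta$, draws $a\sim p$, and receives $r(a|s)+\phi_s(p)$. We abbreviate
\[
\phi_s^*(w)=\sup_{p\in\Delta}\{w\cdot p+\phi_s(p)\}.
\]

\noindent\textbf{Distributional stochastic MDPs (DS-MDP).}
Each state has a nonempty set $\Xi_s$ of distributions on $\bbR^{\cA}$ with finite means, such that $\sup_{d\in\Xi_s}\bbE_{\epsilon\sim d}[\max_a\epsilon_a]<\infty$. The agent chooses $d\in\Xi_s$ and a measurable decision rule $\psi:\bbR^{\cA}\to\cA$. A fresh noise vector $\epsilon\sim d$ is drawn, and the agent takes the action $a=\psi(\epsilon)$ and receives $r(a|s)+\epsilon_a$. Appendix \ref{app:infinite} covers the variant in which regularizers and noise may equal $-\infty$.

\medskip\noindent\textbf{Stochastic MDPs (S-MDP).}
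These are the DS-MDP models in which every $\Xi_s$ is a singleton.

\medskip
The \emph{policy} of a stationary strategy is the list $(\pi_s)_{s\in\cS}$ of its action distributions. The supremum over $\Xi_s$ need not be attained, in which case \cite{MJ} passes to a limit. Accordingly, we call a policy \emph{optimal} if it is a limit of policies of stationary strategies whose returns tend to the value function. This includes the policy of every stationary strategy that attains the value. It also agrees with the gradient formula of \cite{MJ} whenever the gradient exists (Appendix \ref{app:policies}).

\begin{definition}[Equivalence and subsumption \cite{MJ}]
Two models on the same $(\cS,\cA,q,\gamma)$ are \emph{equivalent} if there is $\alpha\in\bbR^{\cS\times\cA}$ such that, for every $r$, the first model with rewards $r$ and the second with rewards $r-\alpha$ have equal value functions and share an optimal policy. One framework \emph{subsumes} another if it contains an equivalent of each model of the other. Two frameworks are \emph{equivalent} if each subsumes the other, and a subsumption is \emph{strict} if its converse fails.
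\end{definition}

\section{MDP Models as Menus}\label{sec:menus}

A choice made at state $s$ affects the return only through two quantities: the distribution $p$ of the action, and the expected amount $y$ added to the reward. We call the set $K_s\subseteq\Delta\times\bbR$ of available pairs $(p,y)$ the \emph{menu} at $s$. In an R-MDP the menu is the graph of $\phi_s$. In a DS-MDP it is
\[
K_s=\big\{(\text{law of }B,\ \bbE[\epsilon_B]) :\ \epsilon\sim d\in\Xi_s,\ B=\psi(\epsilon)\text{ for some rule }\psi\big\}.
\]
In both cases $K_s$ is nonempty and $y$ is bounded above on it. Hence
\[
h_s(w)=\sup_{(p,y)\in K_s}\{w\cdot p+y\},\qquad w\in\bbR^{\cA},
\]
is finite. It equals $\phi_s^*(w)$ in an R-MDP. In a DS-MDP it equals $\sup_{d\in\Xi_s}\bbE_d[\max_a(w_a+\epsilon_a)]$, because $w\cdot p+y=\bbE[w_B+\epsilon_B]$.

\begin{proposition}\label{prop:dp}
Every model with such menus has the following properties.
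\begin{itemize}
\item[(i)] The value function is the unique solution of
\begin{equation}\label{eq:bellman}
V(s)=h_s(w_s),\qquad w_{sa}=r(a|s)+\gamma\sum_{s'}q(s'|s,a)V(s').
\end{equation}
\item[(ii)] A policy is optimal if and only if each $\pi_s$ equals $\lim_k p^k$ for some $(p^k,y^k)\in K_s$ with $w_s\cdot p^k+y^k\to h_s(w_s)$. An optimal policy exists.
\item[(iii)] Suppose that each $K_s$ lies on or below the graph of a regularizer $\phi_s$, and that $h_s=\phi_s^*$. Then the model is equivalent, with $\alpha=0$, to the R-MDP with these regularizers.
\end{itemize}
\end{proposition}

This is the usual argument of discounted dynamic programming \cite{Puterman}, with menu entries in the role of actions. We prove it for completeness. From now on we work at one state and drop the subscript $s$ where possible.

\section{Relation between Regularized and Stochastic MDP Frameworks}\label{sec:relation}

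We first pass from noise to a regularizer. The only fact needed is that a linear function has the same supremum on a set as on its closed convex hull.

\begin{proposition}\label{prop:hull}
For every DS-MDP menu $K$ there is an upper semicontinuous regularizer $\phi$ such that $K$ lies on or below the graph of $\phi$ and $h=\phi^*$.
\end{proposition}

In the other direction we recover the regularizer exactly, with no hull or closure.

\begin{proposition}\label{prop:noise}
For every regularizer $\phi$ there is a set $\Xi=\{d_\pi:\pi\in\Delta\}$ of distributions, each with a density and bounded support, whose menu contains the graph of $\phi$ and has no point above it.
\end{proposition}

To see the idea, suppose that $\phi\ge0$. Under $d_\pi$, the noise recommends a random action $I\sim\pi$ and pays $\phi(\pi)$ on average for taking it. Taking any other action costs at least $\phi(\pi)/\pi_I$. An agent that gives up a fraction $\theta$ of the payment in this way leaves at least a fraction $1-\theta$ of each probability $\pi_a$ in place. By concavity, the regularizer also keeps at least a fraction $1-\theta$ of its value.

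It remains to separate these frameworks from the S-MDP. We use a regularizer that rewards playing actions $1$ and $2$ together. Its quadratic term serves only to make the example strictly concave.

\begin{proposition}\label{prop:strict}
Let $\{1,2,3\}\subseteq\cA$. No S-MDP model is equivalent to the R-MDP model that uses
\[
\phi(p)=\min\{p_1,p_2\}-\tfrac14\|p\|_2^2
\]
at every state.
\end{proposition}

Together these statements give the theorem.

\begin{theorem}[Mai and Jaillet]\label{th:main}
For every $(\cS,\cA,q,\gamma)$, the DS-MDP framework is equivalent to the R-MDP framework. When $|\cA|\ge3$, each of them strictly subsumes the S-MDP framework. Both assertions hold whether or not noise distributions are required to have densities.
\end{theorem}

The last sentence is relevant because \cite{MJ} works with continuous real-valued noise, while the distributions in \cite[Theorem 1]{FLWa} are discrete and have infinite coordinates.

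\section{Conclusion}\label{sec:conclusion}

Regularized and distributional stochastic MDPs both offer the agent a menu of action distributions with a bonus attached to each. Every noise menu can be replaced by its concave upper boundary, and every concave function is the upper boundary of an explicit noise menu. A single noise distribution obeys one additional inequality, which concave regularizers can violate as soon as there are three actions.

\appendix

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:dp}}

Since $|h_s(w)-h_s(w')|\le\|w-w'\|_\infty$, the right side of \eqref{eq:bellman} is a $\gamma$-contraction in $V$. Let $V$ be its unique fixed point. Define the \emph{slack} of $(p,y)\in K_s$ as $V(s)-w_s\cdot p-y$. It is nonnegative and has infimum $0$ on $K_s$.

If a strategy uses an entry of slack $\delta^t$ at time $t$, then $\bbE[R_t]=\bbE[V(s_t)-\gamma V(s_{t+1})-\delta^t]$. Summing with weights $\gamma^t$ gives
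\[
J(s)=V(s)-\sum_{t\ge0}\gamma^t\,\bbE[\delta^t\mid s_0=s]\le V(s).
\]
In particular, a stationary strategy with slack $\delta_s$ at state $s$ satisfies
\[
\delta_s\le V(s)-J(s)\le\frac{\max_{s'}\delta_{s'}}{1-\gamma}.
\]
So the returns of stationary strategies tend to $V$ exactly when all their slacks tend to $0$. This proves (i) and (ii), where existence follows from the compactness of $\Delta$.

In (iii), the two models have the same equation \eqref{eq:bellman}, and hence the same $V$ and $w_s$. A maximizing sequence as in (ii) remains maximizing when $y^k$ is raised to $\phi_s(p^k)$. Thus every optimal policy of the given model is optimal for the R-MDP. \qed

\subsection{Proof of Proposition \ref{prop:hull}}

Let $C$ be the closed convex hull of $K$. For any $d\in\Xi$, the constant rules give the entries $(e_a,\bbE_d[\epsilon_a])$, so $C$ has a point over every $p\in\Delta$. As $y$ is bounded above on $C$, we may define
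\[
\phi(p)=\max\{y:(p,y)\in C\}\in\bbR.
\]
This function is concave because $C$ is convex, and upper semicontinuous because $C$ is closed. The menu $K$ lies on or below its graph, so $h\le\phi^*$. For each $w$, the closed half-space $\{(p,y):w\cdot p+y\le h(w)\}$ contains $K$ and therefore $C$, so $\phi^*\le h$. \qed

\subsection{Proof of Proposition \ref{prop:noise}}

Adding a constant to all noise coordinates shifts the menu vertically, so we may assume that $\phi\ge0$. Fix $\pi\in\Delta$. Draw $I\sim\pi$ and, independently, $U$ uniform on $(-1,1)^{\cA}$. Let $d_\pi$ be the law of
\begin{equation}\label{eq:noise}
\epsilon_a=\phi(\pi)+U_a-\Big(2+\frac{\phi(\pi)}{\pi_I}\Big)\one\{a\ne I\},\qquad a\in\cA.
\end{equation}
This is a finite mixture of uniform distributions on cubes. The coordinate $\epsilon_I$ has mean $\phi(\pi)$ and exceeds every other coordinate by more than $\phi(\pi)/\pi_I$. Hence the rule that selects the largest coordinate selects $I$, and it gives the menu entry $(\pi,\phi(\pi))$. Also $\bbE[\max_a\epsilon_a]=\phi(\pi)$ is bounded in $\pi$, as a DS-MDP requires.

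Now let $B=\psi(\epsilon)$ for an arbitrary rule, let $p$ be the law of $B$, and put
\[
\theta=\bbE\Big[\frac{\one\{B\ne I\}}{\pi_I}\Big]=\sum_{a:\,\pi_a>0}\bbP(B\ne a\mid I=a).
\]
The first expression for $\theta$ gives $\bbE[\epsilon_B]\le(1-\theta)\phi(\pi)$. The second gives $p_a\ge\bbP(B=I=a)\ge(1-\theta)\pi_a$ for all $a$.

If $\theta\ge1$, then $\bbE[\epsilon_B]\le0\le\phi(p)$. Otherwise $p=(1-\theta)\pi+\theta p'$ for some $p'\in\Delta$, and concavity yields
\[
\bbE[\epsilon_B]\le(1-\theta)\phi(\pi)+\theta\phi(p')\le\phi(p).
\]
So no menu entry lies above the graph of $\phi$. \qed

\subsection{Proof of Proposition \ref{prop:strict}}

Suppose that an S-MDP is equivalent to this model, with shift $\alpha$. Fix a state $s$, let $\epsilon$ be its noise, and put $m(w)=\max_a(w_a-\alpha_{sa}+\epsilon_a)$. Given $w\in\bbR^{\cA}$, give action $a$ the reward $w_a$ at every state of the R-MDP. By \eqref{eq:bellman}, the value function is the constant $V=\phi^*(w)/(1-\gamma)$. The S-MDP has the same value function, so its equation at $s$ reads $V=\bbE[m(w)]+\gamma V$. Thus $\phi^*(w)=\bbE[m(w)]$ for all $w$.

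Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. For every realization of the noise, $m(u\vee v)=\max\{m(u),m(v)\}$ and $m(u\wedge v)\le\min\{m(u),m(v)\}$. Adding and taking expectations gives
\begin{equation}\label{eq:submodular}
\phi^*(u\vee v)+\phi^*(u\wedge v)\le\phi^*(u)+\phi^*(v).
\end{equation}
Take $u=e_1+e_3$ and $v=e_2+e_3$. Both $u\cdot p+\phi(p)$ and $v\cdot p+\phi(p)$ are at most $p_1+p_2+p_3\le1$, so the right side is at most $2$. On the left, $p=(e_1+e_2)/2$ gives $\phi^*(u\vee v)\ge11/8$, and $p=e_3$ gives $\phi^*(u\wedge v)\ge3/4$. Since $11/8+3/4>2$, this is a contradiction. \qed

\subsection{Proof of Theorem \ref{th:main}}

Given a DS-MDP, apply Proposition \ref{prop:hull} at each state. Given an R-MDP, apply Proposition \ref{prop:noise} at each state; a menu that contains the graph of $\phi_s$ and has no point above it satisfies $h_s=\phi_s^*$. In both cases Proposition \ref{prop:dp}(iii) shows that the two models are equivalent.

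Every S-MDP is a DS-MDP, so both frameworks subsume the S-MDP framework. For $|\cA|\ge3$, Proposition \ref{prop:strict} gives strictness for the R-MDP. Its proof uses only value functions, so it also applies to the DS-MDP equivalent of that model. Finally, no step assumes a density, and the distributions \eqref{eq:noise} have one. \qed

\section{Relevant Discussions}\label{app:discussion}

\subsection{Optimal Policies}\label{app:policies}

\textbf{Attainment.} Limits are needed only when the given model does not attain its value. A stationary strategy attains the value exactly when its slacks vanish. In both constructions, a DS-MDP entry $(p,y)$ of zero slack has $y=\phi_s(p)$, so it is also an R-MDP entry of zero slack. In Proposition \ref{prop:noise}, every R-MDP entry is moreover a DS-MDP entry. There the two models have the same optimal policies, and the same ones are attained.

\medskip\noindent\textbf{The gradient formula.} With $(p^k,y^k)$ as in Proposition \ref{prop:dp}(ii), every $v\in\bbR^{\cA}$ satisfies
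\[
h_s(v)\ge\lim_k\,(v\cdot p^k+y^k)=h_s(w_s)+(v-w_s)\cdot\pi_s.
\]
So $\pi_s$ is a subgradient of $h_s$ at $w_s$. If $h_s$ is differentiable there, then $\pi_s=\nabla h_s(w_s)$, which is the formula of \cite[Theorem 1(iv)]{MJ}. Both constructions preserve $h_s$, so they also match the subclasses of models for which $h_s$ is differentiable.

\medskip\noindent\textbf{Separation by policies alone.} Take a single state, and suppose that an S-MDP, after a fixed reward shift, merely shares an optimal policy with the model of Proposition \ref{prop:strict} for every reward. Then $\phi^*$ and $\bbE[m(\cdot)]$ share a subgradient at every point. Along any line these Lipschitz functions have the same derivative almost everywhere, so they differ by a constant. The constant cancels in \eqref{eq:submodular}, and the contradiction remains.

\subsection{Infinite Values}\label{app:infinite}

Following \cite{FLWa}, one may enlarge both frameworks. Let regularizers be concave functions into $[-\infty,\infty)$ that are bounded above and somewhere finite. Let noise take values in $[-\infty,\infty)^{\cA}$, with $\max_a\epsilon_a$ integrable and its mean bounded above over $\Xi_s$. Discard the menu entries with $y=-\infty$. The menus remain nonempty, and both the equivalence and the strict subsumption still hold.

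Indeed, the proofs of Propositions \ref{prop:dp} and \ref{prop:strict} are unchanged. In Proposition \ref{prop:hull}, set $\phi(p)=-\infty$ when $C$ has no point over $p$. In place of \eqref{eq:noise}, for each $\pi$ with $\phi(\pi)$ finite, use the noise of \cite{FLWa}: $\epsilon_I=\phi(\pi)$ and $\epsilon_a=-\infty$ for $a\ne I$. Its only finite entry is $(\pi,\phi(\pi))$, so the two menus coincide.

\end{document}
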